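# Optimal minibatches via convexity: partial colourings, transported Haar cells, and arbitrary datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wavelet-based determinantal point processes (DPPs) give minibatches of size $n$ whose error on a Lipschitz objective in dimension $d$ is of order $n^{-1/2-1/d}$, provided the data come from a regular density. Lipschitz regularity alone cannot give more. However, many rough objectives in ML are convex, and we determine what this is worth: the optimal worst-case order becomes $n^{-1/2-3/(2d)}$, with no assumption on the distribution of the data. First, we treat losses that are convex in the parameter. Every average of convex $1$-Lipschitz functions on the unit ball of $\mathbb R^d$ has an additive $\varepsilon$-coreset of size $O(d\,\varepsilon^{-2d/(d+3)})$. This extends the optimal approximation theorem for zonoids from sums of segments to sums of arbitrary symmetric convex bodies. Second, we treat losses that are convex in the data. We carry Haar cells to the dataset by optimal transport, and obtain a single projection DPP that attains the same rate for every convex loss. Both results adapt to the Hölder regularity of the gradient, contain no logarithmic factor, and come with matching lower bounds.

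## 1 Introduction

Minibatches and coresets replace a long sum by a short one. Let $x_1,\dots,x_N$ be data, $w$ a probability vector and $\ell$ a loss, and consider

$$L(\theta)=\sum_{i=1}^N w_i\,\ell(\theta,x_i),\qquad L_W(\theta)=\sum_{i=1}^N W_i\,\ell(\theta,x_i).$$

A *minibatch of size $n$* is a random vector $W\in\mathbb R^N$ with at most $n$ nonzero entries. It is *unbiased* if $\mathbb EW=w$, and *positive* if it is always a probability vector. A realization is an (additive) *$\varepsilon$-coreset* if $\sup_\theta|L_W(\theta)-L(\theta)|\le\varepsilon$.

Independent sampling has error of order $n^{-1/2}$. For $d$-dimensional data with a regular density, orthogonal polynomial DPPs improve this to $n^{-1/2-1/(2d)}$ [3, 4]. The wavelet DPPs of Tran, Gupta, Bardenet and Ghosh [24] reach $n^{-1/2-s/d}$ for objectives of regularity $s\le1$. Later work carries these rates to manifolds and point clouds [12], and applies DPPs to clustering [8]. The paper [24] closes by asking how much further variance reduction can be pushed, and what the optimal rates are for non-smooth objectives.

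**Motivation and our contributions.** Over all Lipschitz functions, the rate $n^{-1/2-1/d}$ is optimal [2]. But the two rough objectives tested in [24] have more structure. The hinge loss is convex, and the $k$-means loss is a difference of convex functions. We show that convexity, in either argument of $\ell$, raises the effective regularity from $s\in[1,2]$ to $(s+2)/2$. In particular, a Lipschitz convex loss behaves as if it had $3/2$ derivatives.

Our first contribution concerns losses that are *convex in the parameter*, with no assumption on the data or on how the loss depends on them. For Lipschitz losses with $d$ parameters, we prove that the optimal coreset size is of order $\varepsilon^{-2d/(d+3)}$.

This exponent was known for ridge losses, such as absolute values of affine functions and the hinge loss. It comes from the approximation of zonoids by zonotopes, due to Bourgain, Lindenstrauss and Milman [5, 6], Matoušek [17] and Siegel [22]; see [16] for support vector machines. For general convex summands, independent sampling gives size $O(d/\varepsilon^2)$, and the bounds for sums of norms in [14] also scale as $\varepsilon^{-2}$. To our knowledge the optimal exponent was not known. We find that arbitrary convex functions are no harder than ridge functions.

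Our second contribution concerns losses that are *convex in the data*. Here, as in [24], the sampler is built before the loss is known. We give an explicit stratification of any bounded dataset in $\mathbb R^d$ on which all convex Lipschitz functions are simultaneously close to piecewise affine. It yields a projection DPP, and also a positive minibatch, with standard error $O(n^{-1/2-3/(2d)})$. No density, independence assumption or relation between $N$ and $n$ is needed.

For Lebesgue measure on a cube, quadrature of convex functions was studied in [15], and we claim no novelty in that case. The difficulty with a general dataset is that all of its mass may lie near the kinks of the loss.

Section 2 contains background. Sections 3 and 4 present the two contributions, with upper bounds proved in Appendices A and B and lower bounds in Appendix C. Section 5 gives applications, proved in Appendix D. Section 6 discusses limitations and open questions.

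## 2 Background

**Notation.** $B$ is the closed Euclidean unit ball of $\mathbb R^d$. Constants $C,c>0$ are absolute, and $C_d,c_d>0$ depend only on $d$. All may change from line to line. For a finite measure $\nu$, we write $|\nu|$ for its mass and $\nu(f)=\int f\,d\nu$. For $s\in[1,2]$, our target rate is

$$r_n:=n^{-\frac12-\frac{s+2}{2d}}.$$

**Convex losses.** Let $\mathcal C_1$ be the class of convex $1$-Lipschitz functions on $\mathbb R^d$. Any convex $1$-Lipschitz $f$ on $B$ extends to a member of $\mathcal C_1$, namely $x\mapsto\inf_{y\in B}(f(y)+|x-y|)$. For $s\in(1,2]$, let $\mathcal C_s$ consist of the differentiable $f\in\mathcal C_1$ with $|\nabla f(x)-\nabla f(y)|\le2|x-y|^{s-1}$.

A *tangent* to $f$ at $a$ is an affine function $A\le f$ with $A(a)=f(a)$. For $f\in\mathcal C_s$, any such tangent and any $h>0$,

$$f-A\ \text{ is } 2h^{s-1}\text{-Lipschitz on the ball of radius } h \text{ about } a. \tag{1}$$

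**Proximal maps.** Let $F:\mathbb R^d\to\mathbb R$ be convex. For each $y$ there is a unique point $p=\operatorname{prox}_F(y)$ with $y-p\in\partial F(p)$. The map $y\mapsto y-\operatorname{prox}_F(y)$ is $1$-Lipschitz and is the gradient of a convex function [19].

**Projection DPPs.** Let $\nu$ be a finitely supported measure, and let $V\subset L^2(\nu)$ have orthonormal basis $\phi_1,\dots,\phi_r$. The projection DPP of $V$ selects an $r$-point set $S$ with probability

$$\det[\phi_j(x)]_{x\in S,\,j\le r}^2\prod_{x\in S}\nu(\{x\}).$$

Almost surely, each $f$ has a unique interpolant in $V$ at the points of $S$. The integral of this interpolant is the *Ermakov–Zolotukhin estimator* of $\nu(f)$ [10, 11]. It is a weighted sum of the values of $f$ on $S$, and the weights do not depend on $f$.

## 3 Optimal coresets for losses that are convex in the parameter

In this section $f_i=\ell(\cdot,x_i)$, and $d$ is the number of parameters.

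**Theorem 3.1 (Coresets for all convex losses).** *Let $s\in[1,2]$, let $f_1,\dots,f_N\in\mathcal C_s$, and let $w$ be a probability vector. For every $n\ge80d$ there is a positive unbiased minibatch $W$ of size $n$ such that, with probability one,*

$$\sup_{\theta\in B}\Big|\sum_{i}(W_i-w_i)f_i(\theta)\Big|\le C\sqrt d\;n^{-\frac12-\frac{s+2}{2d}}.$$

*In particular, for $\varepsilon\in(0,1)$ there is an $\varepsilon$-coreset of size at most $Cd\,\varepsilon^{-2d/(d+s+2)}$.*

The constant is absolute, so the size is never worse in order than $d/\varepsilon^2$, and the exponent of $1/\varepsilon$ is below $2$ in every dimension. For Lipschitz losses with $d=2,3,4$, the sizes are of order $\varepsilon^{-4/5}$, $\varepsilon^{-1}$ and $\varepsilon^{-8/7}$. Moreover, every realization is a coreset. Minimizing the convex function $L_W$ over $B$ therefore always gives a $2\varepsilon$-minimizer of $L$.

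The mechanism is simplest for $s=1$. We place about $h^{-d}$ anchors in parameter space, adapted to the single convex function $L$. Each $\theta$ then has an anchor within distance $h$ at which a tangent of $L$ approximates $L(\theta)$ to within $h^2$. The corresponding tangent errors of the individual $f_i$ are at most $2h$. They are also *nonnegative*, with mean at most $h^2$, so their mean square is at most $2h^3$. We preserve the tangents exactly and control the remainders by partial colouring.

**Theorem 3.2 (Optimality – I).** *For all $d,n\ge1$ and $s\in[1,2]$, there are $f_1,\dots,f_{2n}\in\mathcal C_s$ such that every $W\in\mathbb R^{2n}$ with at most $n$ nonzero entries satisfies*

$$\sup_{\theta\in B}\Big|\sum_i\Big(W_i-\frac1{2n}\Big)f_i(\theta)\Big|\ge c_d\,r_n.$$

## 4 From Haar cells to arbitrary datasets: one sampler for all convex losses

Now $d$ is the dimension of the data. Let $x_1,\dots,x_N\in B$ be distinct, let all $w_i>0$, and put $\mu=\sum_iw_i\delta_{x_i}$.

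**From optimal transport to strata.** The construction has three steps.

1. Choose numbers $c_i$ such that, for $\varphi(u)=\max_i(\langle x_i,u\rangle-c_i)$, each cell
$$E_i=\{u\in[0,1]^d:\varphi(u)=\langle x_i,u\rangle-c_i\}$$
has volume $w_i$. Such numbers exist [1]. They describe the optimal transport from the cube to $\mu$.
2. Translate each $E_i$ by $x_i$. The translated cells lie in $\Omega=[-1,2]^d$.
3. Fix an integer $m\ge1$ and divide $\Omega$ into $m^d$ cubes $Q$ of side $h=3/m$. Define the strata
$$\mu_Q=\sum_i\operatorname{vol}\big(Q\cap(E_i+x_i)\big)\,\delta_{x_i}.$$

Thus $\mu=\sum_Q\mu_Q$, and a data point may be shared among several strata. We discard empty strata and write $b_Q$ for the barycentre of $\mu_Q$. Up to scaling, Step 2 is the midpoint of McCann's displacement interpolation [18]. Steps 1 and 2 do not depend on the resolution $m$.

**Theorem 4.1 (Strata for all convex functions).** *Each $\mu_Q$ has mass at most $h^d$, and its support has diameter at most $\sqrt d\,h$. Moreover, for every $f\in\mathcal C_1$,*

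$$0\le\mu(f)-\sum_Q|\mu_Q|\,f(b_Q)\le C_d\,h^2.$$

The Lipschitz property alone gives an error of order $h$, and Taylor's formula gives order $h^2$ when the Hessian is bounded. The theorem gives the smooth rate for every convex $f$, wherever its kinks lie relative to the data.

**From strata to minibatches.** Given $n\ge d+1$, take $m=\lfloor(n/(d+1))^{1/d}\rfloor$. We consider two samplers. Each draws at most $d+1$ points per stratum, independently across strata, and so has size $n$.

- *The determinantal sampler.* In each stratum, draw the projection DPP of the affine functions in $L^2(\mu_Q)$ and use the Ermakov–Zolotukhin weights. The union is a single projection DPP on pairs $(Q,x_i)$. With constants in place of affine functions, it would be stratified sampling, like the Haar DPP of [24].
- *The positive sampler.* The nonnegative measures on $\operatorname{supp}\mu_Q$ with the same mass and barycentre as $\mu_Q$ form a polytope. It is defined by $d+1$ linear equations, so its vertices have at most $d+1$ atoms. Write $\mu_Q$ as a convex combination of vertices, and draw a vertex $\nu_Q$ accordingly. Barycentre-preserving sampling of this kind goes back at least to [5].

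**Theorem 4.2 (Variance reduction for convex losses).** *Both samplers are unbiased. For every $s\in[1,2]$ and every $f\in\mathcal C_s$, both satisfy*

$$\operatorname{Var}\Big[\sum_iW_if(x_i)\Big]\le C_d\,n^{-1-\frac{s+2}{d}}.$$

*For the positive sampler and any $u>0$, with probability at least $1-2e^{-u}$,*

$$\Big|\sum_i(W_i-w_i)f(x_i)\Big|\le C_d\big(\sqrt u\,r_n+u\,n^{-1-s/d}\big).$$

The samplers depend neither on $f$ nor on $s$. By linearity, the same rates hold for differences of convex functions. This covers the $k$-means loss

$$\min_{j\le k}|x-z_j|^2=|x|^2-\max_{j\le k}\big(2\langle x,z_j\rangle-|z_j|^2\big),\qquad z_j\in B,$$

with a constant independent of $k$.

Without convexity, inequality (4) below still gives variance $O(n^{-1-2\beta/d})$ for $\beta$-Hölder functions, $\beta\le1$. This is the rate of [24], now on every dataset.

**Theorem 4.3 (Optimality – II).** *For all $d,n\ge1$ and $s\in[1,2]$, there is a uniformly weighted dataset in $B$ on which every minibatch $W$ of size $n$, possibly signed and biased, satisfies*

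$$\sup_{f\in\mathcal C_s}\mathbb E\Big|\sum_i(W_i-w_i)f(x_i)\Big|^2\ge c_d\,n^{-1-\frac{s+2}{d}}.$$

## 5 Applications: sums of norms, oblivious coresets and manifolds

**Sparsifying sums of norms.** For homogeneous losses, Theorem 3.1 gives a relative error guarantee on the whole space.

**Theorem 5.1 (Optimal sparsification of norms).** *Let $D\ge2$ and $\varepsilon\in(0,1)$. For any seminorms $\|\cdot\|_1,\dots,\|\cdot\|_N$ on $\mathbb R^D$, there are $\lambda_i\ge0$, at most $CD^4\varepsilon^{-2(D-1)/(D+2)}$ of them nonzero, such that*

$$(1-\varepsilon)\sum_i\|\theta\|_i\le\sum_i\lambda_i\|\theta\|_i\le(1+\varepsilon)\sum_i\|\theta\|_i\qquad\text{for all }\theta\in\mathbb R^D.$$

Equivalently, every Minkowski sum of origin-symmetric compact convex sets is approximated within $1\pm\varepsilon$ by a weighted sum of that many of its summands. The exponent of $\varepsilon$ is optimal already for segments [6]. For segments, it was attained without logarithms by Matoušek [17] when $D\ge5$ and by Siegel [22] when $D=3,4$. For general norms, the bound in [14] is $D\varepsilon^{-2}$ up to logarithms. That is better in $D$, while ours is optimal in $\varepsilon$.

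**Coresets drawn before the model is chosen.** The next result requires no convexity in the parameter.

**Corollary 5.2 (PAC guarantee).** *Let $\theta$ range over the unit ball of $\mathbb R^p$. Assume that $\ell(\theta,\cdot)\in\mathcal C_s$ for every $\theta$, and that each $\ell(\cdot,x_i)$ is $1$-Lipschitz. For $\delta\in(0,1)$, put $u=p\log(3n^3)+\log(2/\delta)$. With probability at least $1-\delta$, the positive sampler satisfies*

$$\sup_\theta|L_W(\theta)-L(\theta)|\le C_d\big(\sqrt u\,r_n+u\,n^{-1-s/d}\big).$$

**Data on a manifold.** The rate depends on the intrinsic dimension when a smooth parametrization is available.

**Corollary 5.3 (Intrinsic dimension).** *Suppose the data are $\Phi(x_i)$ with $x_i\in B$, where $\Phi:B\to\mathbb R^D$ and its derivative are both $1$-Lipschitz. Run either sampler on the $x_i$. Then every convex $1$-Lipschitz $f$ on $\mathbb R^D$ satisfies*

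$$\operatorname{Var}\Big[\sum_iW_if(\Phi(x_i))\Big]\le C_d\,n^{-1-3/d}.$$

For comparison, the graph wavelet estimator of [12] has variance of exact order $n^{-1-2/d}$ for every nonconstant $C^1$ function on a $d$-dimensional manifold. It needs no parametrization, but assumes i.i.d. data with a density bounded above and below.

## 6 Discussion

In each fixed dimension, we have determined the optimal order of subsampling error for convex losses, whether the convexity is in the parameter or in the data. Neither upper bound uses any assumption on the distribution of the data.

There are several limitations. The results concern objective values, and the improved variance does not apply to discontinuous subgradients such as that of the hinge loss. Theorem 4.3 covers weighted sums whose weights do not depend on $f$, and says nothing about nonlinear estimators. The constant in Theorem 4.1 is exponential in $d$. Finally, we have not studied preprocessing costs or numerical performance.

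It would be useful to construct the coresets of Theorem 3.1 in near-linear time. Another natural question is whether $D^4$ can be replaced by $D$ in Theorem 5.1.

## A Technical appendix to convexity in the parameter

### A.1 Tools

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^M$. We use three known results.

**(T1) Dudley's inequality** [25, Section 8.1]. Let $(Z_\theta)$ be a separable centred Gaussian process, with covering numbers $\mathcal N(u)$ for the metric $\|Z_\theta-Z_{\theta'}\|_{L^2}$. For any index $\theta_0$,

$$\mathbb E\sup_\theta|Z_\theta-Z_{\theta_0}|\le C\int_0^\infty\sqrt{\log\mathcal N(u)}\,du.$$

**(T2) Gaussian correlation** [21]. Closed origin-symmetric convex sets satisfy $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$.

**(T3) Partial colouring in a subspace** [20]. There is an absolute constant $C_0$ with the following property. Let $K\subset\mathbb R^M$ be closed, origin-symmetric and convex, with $\gamma(K)\ge e^{-M}$. Let $H$ be a subspace of dimension at least $0.9M$. Then some $\xi\in C_0K\cap H\cap[-1,1]^M$ has at least $0.8M$ coordinates in $\{-1,1\}$.

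### A.2 Some technical lemmas

The first lemma is a functional form of the polytope approximation argument of Dudley [9] and Bronshtein–Ivanov [7], applied to the average loss.

**Lemma A.1 (Anchors).** *Let $f_i\in\mathcal C_1$, let $w$ be a probability vector, let $k\ge1$ be an integer, and put $h=6k^{-1/d}$. There are points $\theta_1,\dots,\theta_k$ and tangents $A_{i,a}$ to $f_i$ at $\theta_a$ such that $B$ is covered by the sets*

$$\Theta_a=\Big\{\theta:\ |\theta-\theta_a|\le h,\ \ \sum_iw_i(f_i-A_{i,a})(\theta)\le h^2/4\Big\}.$$

*Proof.* Choose points $y_1,\dots,y_k$ such that the balls of radius $h$ about them cover $2B$. One point suffices if $h\ge2$. Otherwise a volume argument gives a cover with at most $(1+4/h)^d\le k$ points.

Let $F=\sum_iw_if_i$, $\theta_a=\operatorname{prox}_F(y_a)$ and $g_a=y_a-\theta_a\in\partial F(\theta_a)$. By the sum rule for subdifferentials, $g_a=\sum_iw_ig_{i,a}$ for some $g_{i,a}\in\partial f_i(\theta_a)$. Set

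$$A_{i,a}(\theta)=f_i(\theta_a)+\langle g_{i,a},\theta-\theta_a\rangle.$$

Fix $\theta\in B$ and $g\in\partial F(\theta)$. Since $|g|\le1$, there is an $a$ with $|\theta+g-y_a|\le h$. Put $u=\theta-\theta_a$ and $v=g-g_a$, so that $|u+v|\le h$. Monotonicity of $\partial F$ gives $\langle u,v\rangle\ge0$, and hence $|u|\le h$. Convexity gives $F(\theta)-F(\theta_a)\le\langle g,u\rangle$. Therefore

$$\sum_iw_i(f_i-A_{i,a})(\theta)=F(\theta)-F(\theta_a)-\langle g_a,u\rangle\le\langle u,v\rangle\le\frac{|u+v|^2}4\le\frac{h^2}4.\qquad\square$$

We now reduce the support by partial colouring, following the general strategy used for zonoids in [17, 22]. For Theorem 5.1 we need to handle $q$ families of functions at once.

**Lemma A.2 (One round).** *Let $f_i^j\in\mathcal C_s$ for $1\le i\le N$ and $1\le j\le q$, where $N\ge80qd$. Let $w\in\mathbb R^N$ be a probability vector. There is a vector $\Delta$ such that $w+\Delta$ and $w-\Delta$ are both probability vectors with at most $0.85N$ nonzero entries, and*

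$$\max_j\sup_{\theta\in B}\Big|\sum_i\Delta_if_i^j(\theta)\Big|\le C\sqrt d\,q^{2/d}\,r_N.$$

*Proof.* Let $I$ index the $M=\lceil N/2\rceil$ smallest weights, so that $w_i\le2/N$ on $I$. Put

$$k=\Big\lfloor\frac{M}{20q(d+1)}\Big\rfloor\ge1,\qquad h=6k^{-1/d}.$$

Since $k\ge N/(80q(d+1))$ and $(80(d+1))^{1/d}\le160$, we have $h\le C(q/N)^{1/d}$.

Apply Lemma A.1 to each family. This gives anchors $\theta^j_a$, sets $\Theta^j_a$, and remainders $R^j_{i,a}=f^j_i-A^j_{i,a}\ge0$.

*Step 1: a Gaussian estimate at one anchor.* Fix $(j,a)$ and drop these indices from $R$. For $\xi\in\mathbb R^I$ and $\theta\in\Theta^j_a$, set

$$Z_\theta(\xi)=\sum_{i\in I}\xi_iw_iR_i(\theta).$$

This vanishes at the anchor, which belongs to $\Theta_a^j$. For $\theta,\theta'\in\Theta^j_a$, the difference $|R_i(\theta)-R_i(\theta')|$ is at most $2h^{s-1}|\theta-\theta'|$ by (1). By nonnegativity, it is also at most $R_i(\theta)+R_i(\theta')$. Multiplying these two bounds, we obtain for standard Gaussian $\xi$

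$$\mathbb E(Z_\theta-Z_{\theta'})^2\le\frac{4h^{s-1}|\theta-\theta'|}{N}\sum_iw_i\big(R_i(\theta)+R_i(\theta')\big)\le\sigma^2\,\frac{|\theta-\theta'|}{h},$$

where $\sigma^2=2h^{s+2}/N$.

The set $\Theta^j_a$ lies in the ball of radius $h$ about its anchor. Hence $\mathcal N(\sigma u)\le(3/u^2)^d$ for $0<u<1$, and $\mathcal N(\sigma u)=1$ for $u\ge1$. By (T1),

$$\mathbb E\sup_{\theta\in\Theta^j_a}|Z_\theta|\le C_1\sigma\sqrt d$$

for an absolute constant $C_1$. By Markov's inequality, the closed symmetric convex set

$$K^j_a=\Big\{\xi\in\mathbb R^I:\sup_{\theta\in\Theta^j_a}|Z_\theta(\xi)|\le2C_1\sigma\sqrt d\Big\}$$

has Gaussian measure at least $1/2$.

*Step 2: all anchors together.* By (T2), the intersection $K=\bigcap_{j,a}K^j_a$ has measure at least $2^{-qk}\ge e^{-M}$. Let $H\subset\mathbb R^I$ be the subspace defined by

$$\sum_{i\in I}\xi_i=0,\qquad\sum_{i\in I}\xi_iw_i=0,\qquad\sum_{i\in I}\xi_iw_iA^j_{i,a}\equiv0\ \text{ for all } j,a. \tag{2}$$

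Its codimension is at most $2+qk(d+1)\le2+M/20\le M/10$, because $M\ge40$. Take $\xi$ from (T3). Set $\Delta_i=\xi_iw_i$ on $I$, and $\Delta_i=0$ elsewhere.

*Step 3: verification.* Since $|\xi_i|\le1$ and $\sum_i\Delta_i=0$, both $w\pm\Delta$ are probability vectors.

At most $0.2M$ coordinates of $\xi$ lie in $(-1,1)$, and $\sum_i\xi_i=0$. So the numbers of coordinates equal to $+1$ and to $-1$ differ by at most $0.2M$, and each is at least $0.3M\ge0.15N$. This proves the bound on the supports.

Finally, let $\theta\in B\cap\Theta^j_a$. By (2) and $\xi\in C_0K$,

$$\Big|\sum_i\Delta_if^j_i(\theta)\Big|=|Z_\theta(\xi)|\le2C_0C_1\sigma\sqrt d\le C\sqrt d\,q^{2/d}r_N.$$

For each $j$ the sets $\Theta^j_a$ cover $B$, which completes the proof. $\square$

### A.3 Proof of Theorem 3.1

We prove more generally that, for $q$ families and $n\ge80qd$, there is a positive unbiased minibatch of size $n$ that always satisfies

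$$\max_j\sup_{\theta\in B}\Big|\sum_i(W_i-w_i)f_i^j(\theta)\Big|\le C\sqrt d\,q^{2/d}\,r_n. \tag{3}$$

Start from $w$. While the current weight vector has more than $n$ nonzero entries, apply Lemma A.2 on its support, and add $\Delta$ or $-\Delta$ according to a fair coin. The weights form a martingale that stops after a bounded number of rounds. The final vector $W$ is therefore positive and unbiased.

Let $N_0,\dots,N_t>n$ be the support sizes at the start of the rounds. Since $N_{l+1}\le0.85N_l$, we have $N_{t-l}\ge0.85^{-l}n$. Hence

$$\sum_lr_{N_l}\le r_n\sum_{l\ge0}0.85^{\,l/2}\le Cr_n.$$

Adding the errors of the rounds gives (3), and Theorem 3.1 is the case $q=1$. The coreset size follows by solving $C\sqrt d\,r_n\le\varepsilon$ for $n$. $\square$

## B Technical appendix to convexity in the data

### B.1 Proof of Theorem 4.1

For a nonzero compactly supported measure $\nu$ with barycentre $b$, define the Jensen gap of a convex function $f$ by

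$$J_f(\nu)=\nu(f)-|\nu|f(b)=\min_{A\le f,\ A\text{ affine}}\nu(f-A).$$

The second equality holds because $\nu(A)=|\nu|A(b)$, and the minimum is attained by a tangent at $b$. It shows that $J_f$ is nonnegative, positively homogeneous in $\nu$, and monotone: $\nu\le\nu'$ implies $J_f(\nu)\le J_f(\nu')$.

Let $P_t=e^{t\Delta}$ be the heat semigroup. Thus $P_tg(y)$ is the integral of $g$ against $\gamma_{y,t}=\mathcal N(y,2tI)$. The next lemma is the main estimate. Semigroup interpolation along a contractive gradient map was used for a different inequality in [13].

**Lemma B.1.** *Let $T:\mathbb R^d\to B$ be $1$-Lipschitz and the gradient of a convex function. For all $f\in\mathcal C_1$ and $t>0$,*

$$\int_\Omega J_f(T_\#\gamma_{y,t})\,dy\le t\cdot\operatorname{area}(\partial\Omega).$$

*Proof.* Mollification approximates $f$ uniformly by smooth members of $\mathcal C_1$, so we may assume that $f$ is smooth.

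For $r>0$, put $T_r=P_rT$. This map is smooth, takes values in $B$, and has bounded derivatives of all orders. As an average of translates of $T$, it is again $1$-Lipschitz and the gradient of a convex function. Its Jacobian $S_r$ is therefore symmetric with $0\preceq S_r\preceq I$.

Put $H_r=(\nabla^2f)\circ T_r\succeq0$. The chain rule and $\partial_rT_r=\Delta T_r$ give

$$(\Delta-\partial_r)(f\circ T_r)=\operatorname{tr}(H_rS_r^2)\le\operatorname{tr}(H_rS_r)=\operatorname{div}\big((\nabla f)\circ T_r\big).$$

The inequality holds because $H_r$ and $S_r-S_r^2$ are both positive semidefinite.

The function $r\mapsto P_{t-r}(f\circ T_r)(y)$ is continuous on $[0,t]$. On $(0,t)$ its derivative is $-P_{t-r}[(\Delta-\partial_r)(f\circ T_r)](y)$. Consequently,

$$J_f(T_\#\gamma_{y,t})=P_t(f\circ T)(y)-f(T_t(y))\le\int_0^t\operatorname{div}P_{t-r}\big((\nabla f)\circ T_r\big)(y)\,dr.$$

The integrand is nonnegative, so we may integrate over $y\in\Omega$ and exchange the integrals. The vector field $P_{t-r}((\nabla f)\circ T_r)$ has norm at most $1$. By the divergence theorem, the integral of its divergence over $\Omega$ is at most $\operatorname{area}(\partial\Omega)$. $\square$

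*End of the proof of Theorem 4.1.* Let $T(y)=y-\operatorname{prox}_\varphi(y)$. This map is $1$-Lipschitz and is the gradient of a convex function. Its values are subgradients of $\varphi$, so they lie in $B$.

If $u\in E_i$, then $x_i\in\partial\varphi(u)$. Hence $\operatorname{prox}_\varphi(u+x_i)=u$ and $T(u+x_i)=x_i$. In particular, the translated cells are disjoint, and

$$\mu_Q\le T_\#(\operatorname{vol}|_Q).$$

This gives the bounds on mass and diameter.

Take $t=h^2$ and $\kappa=(4\pi)^{d/2}e^{d/4}$. For each $y\in Q$, the density of $\gamma_{y,t}$ is at least $(\kappa h^d)^{-1}$ on $Q$. So $\mu_Q\le\kappa h^d\,T_\#\gamma_{y,t}$, and monotonicity gives

$$J_f(\mu_Q)\le\kappa h^dJ_f(T_\#\gamma_{y,t}).$$

Average over $y\in Q$, sum over $Q$, and apply Lemma B.1:

$$\mu(f)-\sum_Q|\mu_Q|f(b_Q)=\sum_QJ_f(\mu_Q)\le\kappa\cdot2d\,3^{d-1}h^2.\qquad\square$$

### B.2 Proof of Theorem 4.2

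Let $Y_Q(f)$ be the contribution of the stratum $Q$ to the estimator. We first show that, for both samplers, any function $f$ and any affine function $A$,

$$\mathbb EY_Q(f)=\mu_Q(f),\qquad\operatorname{Var}Y_Q(f)\le|\mu_Q|\;\mu_Q\big((f-A)^2\big). \tag{4}$$

*The positive sampler.* We have $\mathbb E\nu_Q=\mu_Q$, and $\nu_Q(A)=\mu_Q(A)$ is deterministic. By Cauchy–Schwarz, $\nu_Q(f-A)^2\le|\mu_Q|\,\nu_Q((f-A)^2)$. Taking expectations gives (4).

*The determinantal sampler.* We repeat the calculation of [10] on a finite set. Let $V$ be the space of affine functions in $L^2(\mu_Q)$, with orthonormal basis $\phi_1=|\mu_Q|^{-1/2},\phi_2,\dots,\phi_r$. Let $e$ be the component of $f$ orthogonal to $V$, so that $\mu_Q(e)=0$.

For an $r$-point set $S$, let $D_S=\det[\phi_j(x)]_{x\in S,j\le r}$, and let $D_S'$ be the same determinant with $\phi_1$ replaced by $e$. Put $m_S=\prod_{x\in S}\mu_Q(\{x\})$. The estimator is exact on $V$, so Cramer's rule gives

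$$Y_Q(f)-\mu_Q(f)=|\mu_Q|^{1/2}D_S'/D_S.$$

By Cauchy–Binet,

$$\sum_SD_S'D_S\,m_S=0,\qquad\sum_S(D'_S)^2m_S=\mu_Q(e^2).$$

The set $S$ is drawn with probability $D_S^2m_S$. So the error has mean zero and second moment at most $|\mu_Q|\,\mu_Q(e^2)$. Since $\mu_Q(e^2)\le\mu_Q((f-A)^2)$, this proves (4).

*Conclusion.* Applying (4) to indicators of data points shows that both samplers are unbiased. Now let $f\in\mathcal C_s$, let $A_Q$ be a tangent to $f$ at $b_Q$, and put $R_Q=f-A_Q$. By (1) and the diameter bound,

$$0\le R_Q\le2(\sqrt d\,h)^s\quad\text{on }\operatorname{supp}\mu_Q.$$

Also $\mu_Q(R_Q)=J_f(\mu_Q)$. Independence, (4) and Theorem 4.1 give

$$\operatorname{Var}\sum_QY_Q(f)\le2h^d(\sqrt d\,h)^s\sum_QJ_f(\mu_Q)\le C_d\,h^{d+s+2}.$$

Since $h\le C_dn^{-1/d}$, this is the claimed variance bound.

For the positive sampler, the error equals $\sum_Q(\nu_Q(R_Q)-\mathbb E\nu_Q(R_Q))$. The terms are independent, and each is bounded in absolute value by $2h^d(\sqrt d\,h)^s\le C_dn^{-1-s/d}$. Bernstein's inequality gives the tail bound. $\square$

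## C Technical appendix to the lower bounds

Both lower bounds follow from one lemma. Its proof averages over ridge functions, in the spirit of the harmonic-analytic lower bound of [6].

**Lemma C.1.** *For every $N\ge1$ and $s\in[1,2]$, there are distinct points $x_1,\dots,x_N\in B$ and a random $f\in\mathcal C_s$, uniformly bounded on $B$, such that*

$$\mathbb E\Big(\sum_ja_jf(x_j)\Big)^2\ge\lambda|a|^2\quad\text{for all }a\in\mathbb R^N,\qquad\lambda=c_dN^{-(s+2)/d}.$$

*Proof.* Put

$$\delta=\big(\sqrt d\,\lceil N^{1/d}\rceil\big)^{-1},\qquad h=\frac{\delta}{\pi\sqrt d},\qquad\eta=h^{s-1}\in[h,1].$$

Choose $N$ distinct points $x_j\in\delta\mathbb Z^d\cap[0,d^{-1/2}]^d\subset B$.

*The random function.* Fix a nonzero, even, nonnegative $C^2$ function $\omega$, supported in $[-1,1]$, with $|\omega''|\le1$. Let $\chi$ be the $C^1$ function that vanishes on $(-\infty,-1]$ and has $\chi''=\mathbf 1_{[-1,1]}$. Draw independently a uniform unit vector $v$, a uniform $U\in[0,1)$, and fair signs $\epsilon_l$ for $l\in\mathbb Z$. With $b_l=(U+l)\eta$, set

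$$f(x)=\psi(\langle x,v\rangle),\qquad\psi(t)=\frac{\eta h}{10}\sum_{l:\,|b_l|\le2}(\chi+\epsilon_l\omega)\Big(\frac{t-b_l}h\Big).$$

Each term contributes to $\psi''$ a nonnegative function, supported in $[b_l-h,b_l+h]$, with height at most $\eta/(5h)$ and integral $\eta/5$. There are at most $5/\eta$ terms. Hence $\psi$ is convex and $0\le\psi'\le1$. Since $\psi(-3)=0$, we also have $0\le f\le4$ on $B$.

An interval of length $r\le1$ meets at most $r/\eta+3$ of these supports. The increment of $\psi'$ over it is therefore at most

$$\Big(\frac r\eta+3\Big)\frac\eta5\min\Big(1,\frac rh\Big)\le\frac{r+3r^{s-1}}5\le r^{s-1}.$$

For $r>1$ the increment is at most $1$. Thus $f\in\mathcal C_s$.

*The second moment.* Let $G_v(b)=\sum_ja_j\,\omega((\langle x_j,v\rangle-b)/h)$, which vanishes for $|b|>2$. Averaging first over the signs and then over $U$ gives

$$\mathbb E\Big(\sum_ja_jf(x_j)\Big)^2\ge\frac{\eta^2h^2}{100}\,\mathbb E\sum_lG_v(b_l)^2=\frac{\eta h^2}{100}\,\mathbb E\int_{\mathbb R}G_v(b)^2\,db.$$

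Put $\hat a(\zeta)=\sum_ja_je^{-i\langle x_j,\zeta\rangle}$. The Fourier transform of $G_v$ at $r$ has modulus $h|\hat\omega(hr)|\,|\hat a(rv)|$, and $\hat\omega\ge\cos(1)\int\omega>0$ on $[-1,1]$. Plancherel's identity and polar coordinates give

$$\mathbb E\int G_v^2\ge c_dh^2\int_{|\zeta|\le1/h}|\hat a(\zeta)|^2|\zeta|^{1-d}\,d\zeta\ge c_dh^{d+1}\int_{|\zeta|\le1/h}|\hat a(\zeta)|^2\,d\zeta.$$

The ball of radius $1/h$ contains the cube $[-\pi/\delta,\pi/\delta]^d$. By Parseval's identity, $|\hat a|^2$ integrates to $(2\pi/\delta)^d|a|^2$ over this cube. So $\mathbb E\int G_v^2\ge c_dh|a|^2$, and the second moment is at least $c_d\eta h^3|a|^2=c_dh^{s+2}|a|^2$. $\square$

*Proof of Theorem 4.3.* Take the points of Lemma C.1 with $N=8n$, and draw $f$ independently of $W$. The vector $W-w$ has at least $7n$ entries equal to $-1/(8n)$, so $|W-w|^2\ge7/(64n)$. The squared error, averaged over $f$ and $W$, is thus at least $7\lambda/(64n)$. The supremum over $f$ is at least this average. $\square$

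*Proof of Theorem 3.2.* We use restricted invertibility in the following form [23]. If $v_1,\dots,v_M\in\mathbb R^N$ satisfy $\sum_iv_iv_i^\top=I$, then there is a set $S$ of $\lfloor N/4\rfloor$ indices such that

$$\Big|\sum_{i\in S}e_iv_i\Big|^2\ge\frac N{4M}|e|^2\qquad\text{for all }e\in\mathbb R^S.$$

Apply Lemma C.1 with $N=8n$, now regarding the $x_j$ as parameter values. By the law of large numbers, there are $f_1,\dots,f_M\in\mathcal C_s$ whose evaluation vectors $z_i=(f_i(x_j))_{j\le N}$ satisfy

$$\Sigma:=\frac1M\sum_iz_iz_i^\top\succeq\frac\lambda2I.$$

Apply restricted invertibility to $v_i=(M\Sigma)^{-1/2}z_i$. We obtain a set $S$ of $2n$ indices such that

$$\Big|\sum_{i\in S}e_iz_i\Big|^2\ge\frac{M\lambda}2\Big|\sum_{i\in S}e_iv_i\Big|^2\ge\frac{\lambda N}8|e|^2.$$

If $W\in\mathbb R^S$ has at most $n$ nonzero entries, then $e_i=W_i-1/(2n)$ satisfies $|e|^2\ge1/(4n)$. Hence

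$$\max_{j\le N}\Big|\sum_{i\in S}e_if_i(x_j)\Big|^2\ge\frac{\lambda}{32n}\ge c_d\,r_n^2.\qquad\square$$

## D Technical appendix to the applications

*Proof of Theorem 5.1.* Discard the zero seminorms and put $\|\cdot\|=\sum_i\|\cdot\|_i$. The claimed size increases with $D$, and a single seminorm suffices in dimension one. After passing to the quotient by the kernel, we may therefore assume that $\|\cdot\|$ is a norm and $D\ge2$. By John's theorem, we may choose coordinates in which $|\theta|\le\|\theta\|\le\sqrt D\,|\theta|$.

Let $\Lambda_i=\max_{|\theta|=1}\|\theta\|_i$ and $\Lambda=\sum_i\Lambda_i$. The seminorm $\|\cdot\|_i$ dominates the absolute value of a linear form of Euclidean norm $\Lambda_i$. For a standard Gaussian vector $G$, this gives $\mathbb E\|G\|_i\ge\sqrt{2/\pi}\,\Lambda_i$. Hence

$$\Lambda\le\sqrt{\pi/2}\;\mathbb E\|G\|\le2D.$$

Put $d=D-1$ and $w_i=\Lambda_i/\Lambda$. For each coordinate vector $\mathbf e_j$, identify $\mathbf e_j^\perp$ with $\mathbb R^d$ and define

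$$f_i^j(y)=\frac{\|\mathbf e_j+\sqrt d\,y\|_i}{\sqrt d\,\Lambda_i}.$$

These functions belong to $\mathcal C_1$. Apply (3) with $s=1$ and $q=D$, noting that $q^{2/d}\le4$, and set $\lambda_i=W_i/w_i$. For $\theta=\mathbf e_j+\sqrt d\,y$ with $|y|\le1$, we have $\|\theta\|\ge1$, and so

$$\Big|\sum_i(\lambda_i-1)\|\theta\|_i\Big|\le\sqrt d\,\Lambda\cdot C\sqrt d\,r_n\le CD^2\,n^{-\frac{d+3}{2d}}\,\|\theta\|.$$

Every nonzero vector is a multiple of such a $\theta$, as one sees by dividing by a coordinate of largest absolute value. The inequality therefore holds on all of $\mathbb R^D$.

Take $n=\lceil C'D^4\varepsilon^{-2d/(d+3)}\rceil$ with $C'$ a large absolute constant. Then $n\ge80qd$, and the relative error is at most $\varepsilon$. $\square$

*Proof of Corollary 5.2.* The unit ball of $\mathbb R^p$ has an $n^{-3}$-net with at most $(3n^3)^p$ points. Apply the tail bound of Theorem 4.2 at each net point and take a union bound. Since $W$ and $w$ are probability vectors, $L_W-L$ is $2$-Lipschitz. Passing from the net to the ball thus adds at most $2n^{-3}\le2u\,n^{-1-s/d}$. $\square$

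*Proof of Corollary 5.3.* For $|g|\le1$, the function $\langle g,\Phi(x)\rangle$ has a $1$-Lipschitz gradient, so $\langle g,\Phi(x)\rangle+|x|^2/2$ is convex on $B$. The function $f$ is a supremum of affine functions whose slopes have norm at most $1$. Hence $f\circ\Phi+|\cdot|^2/2$ is convex and $2$-Lipschitz on $B$. It follows that $f\circ\Phi=2f_1-f_2$ on $B$ for some $f_1,f_2\in\mathcal C_1$. Applying Theorem 4.2 to $f_1$ and $f_2$ gives the result. $\square$
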